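# Optimal Dempster–Shafer Range Analysis of Sums of Independent Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous analyzers of probabilistic floating-point computations, such as PAF, store each intermediate distribution as a Dempster–Shafer structure with $N$ focal elements. We determine the best upper bound that such an analysis can certify for the left-to-right sum of $n$ i.i.d. inputs, however it chooses the focal elements. The inputs are centered and bounded, with variance $\sigma^2$ and a density of bounded variation. The confidence level is fixed and at least 75%. As $n\to\infty$, the best bound is asymptotic to the worst-case bound if $N\ll\ln n$, and to $\sigma n\sqrt{\ln(n/N)/N}$ if $\ln n\ll N\ll n$. If $N\gg n$, it exceeds the true quantile by $(\pi\sqrt{2\pi}/8+o(1))\,\sigma n^{3/2}/N$. In particular, linearly many focal elements are necessary and sufficient to recover the true order $\sqrt n$. We deduce a lower bound on conditional roundoff errors computed from interval ranges.

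## 1 Introduction

A worst-case analysis of a numerical program ignores how its inputs are distributed. Constantinides, Dahlqvist, Rakamarić and Salvia [1] showed how to use this information without losing soundness. Their tool PAF encloses the distribution of each intermediate result in a Dempster–Shafer (DS) structure, a finite list of weighted intervals called *focal elements*. From these it extracts ranges of high probability, over which it maximizes the roundoff error.

An operation on two structures of size $N$ produces $N^2$ focal elements, so the result has to be condensed. The experiments of [1] use $N=50$, and the choice of what to keep is left to heuristics. How much could a better choice gain? Could a small, well-placed set of focal elements handle long computations?

We answer these questions for $(\cdots((X_1+X_2)+X_3)+\cdots)+X_n$, where the inputs are i.i.d., centered and bounded, with a density of bounded variation. All operands are independent, so the size of the structures is the only source of imprecision. Our lower bounds cover every sound way of condensing, including ones that change at each step, know $n$ and the confidence level, and take unlimited time.

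Our contributions are as follows.

1. We find the best certifiable bound, with its leading constant, in the three regimes $N\ll\ln n$, $\ln n\ll N\ll n$ and $N\gg n$ (§4).
2. We give a sliding-window algorithm that attains the optimum in the middle regime. Structures with equal weights stay asymptotically at the worst case throughout that regime (§5).
3. We derive a limit on conditional roundoff errors. We also show that reordering the sum can lower the required size from order $n$ to order $\sqrt n$, and no further (§6).

## 2 Overview Through an Example

Suppose a device adds up $n$ independent sensor readings, each uniform on $[-1,1]$, and its developer wants an upper bound on the total that holds with probability 99%. Table 1 shows what can be certified.

**Table 1.** Bounds for uniform inputs at 99% confidence, as $n\to\infty$. Decimal constants are rounded.

| Analysis | Bound |
|---|---|
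| Worst case | $n$ |
| $N$ elements of equal weight | at least $n-N/50$ |
| Best possible, $N\ll\ln n$ | $\sim n$ |
| Best possible, $\ln n\ll N\ll n$ | $\sim 0.577\,n\sqrt{\ln(n/N)/N}$ |
| Best possible, $N\gg n$ | true quantile plus $\sim0.568\,n^{3/2}/N$ |
| True quantile | $\sim1.343\sqrt n$ |

For any fixed $N$, the relative advantage over worst-case analysis therefore vanishes on long sums. One might expect $N\approx\sqrt n$ to suffice, since that covers the likely range at the scale of a single reading. The best bound is then of order $n^{3/4}\sqrt{\ln n}$.

Here is an informal explanation. Rounding upwards to a grid of spacing $h$ adds about $h/2$ per operation. The grid spans only a window of width $Nh$, and mass that escapes above it is lost. To prevent escapes, the window must move upwards at a speed $v>h/2$. An escape then has probability about $\exp(-2(v-h/2)Nh/\sigma^2)$, which is smallest at $h=v$. There are roughly $n/N$ opportunities to escape, so we need $Nv^2/\sigma^2\approx\ln(n/N)$. The final bound is about $nv$.

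Our main task is to prove that no irregular or time-varying grid does better.

## 3 Preliminaries

### 3.1 Probability Theory

The inputs $X,X_1,X_2,\dots$ are i.i.d. with mean $0$ and variance $\sigma^2$. Their density $f$ is fixed, has finite total variation $\mathrm{TV}(f)$, and vanishes outside $[-B,B]$. After centering, this covers the uniform, truncated normal and truncated Laplace inputs of [1]. It also covers the *typical distribution* of roundoff errors derived there, for which $\sigma^2=1/6$.

Let $b$ be the largest point of the support, and let $S_t=X_1+\dots+X_t$. The confidence level is $1-\delta$, and we always assume $0<\delta\le1/4$. Put
$$q_\delta(Y)=\min\{q:\mathbb P[Y>q]\le\delta\}.$$
We write $Y\succeq Y'$ if $\mathbb P[Y>y]\ge\mathbb P[Y'>y]$ for all $y$. The notation $x\ll y$ means $x/y\to0$.

### 3.2 DS-Structures and Schemes

A DS-structure $\{([x_i,y_i],p_i)\}$ represents all mixtures that put mass $p_i$ somewhere in $[x_i,y_i]$. The largest of them for $\succeq$ puts mass $p_i$ at $y_i$. If $Y$ has this law, the structure certifies exactly the upper bound $q_\delta(Y)$. A sound addition must enclose the result for every represented law, and hence for that of $Y$.

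**Definition.** An *$N$-scheme* is a sequence $Y_0=0,Y_1,\dots,Y_n$ of random variables, each taking at most $N$ values, such that
$$Y_t\succeq Y_{t-1}+X_t,\qquad X_t\text{ independent of }Y_{t-1}.\tag{1}$$
The *best certifiable bound* $Q(n,N,\delta)$ is the infimum of $q_\delta(Y_n)$ over all $N$-schemes.

Every sound step-by-step evaluation with $N$ focal elements gives an $N$-scheme. Conversely, a scheme gives such an evaluation, with focal elements of the form $[-tB,y]$.

The model is not sensitive to three implementation details.

- **Solver pruning.** For this expression, an SMT solver can only clip the right endpoints to the feasible maximum $tb$. The clipped variables still satisfy (1).
- **Discretized inputs.** The model uses the exact input law. Rounding the inputs upwards to $N$ equally spaced values costs at most $2Bn/N$, which is negligible in Theorems 1–3.
- **Floating-point factors.** Suppose each sum is also multiplied by a factor in $[1-u,1+u]$, where $u$ is the unit roundoff and $nu\le1$. Feasible values have magnitude at most $3nB$, so adding $3nBut$ to the clipped $Y_t$ restores (1). Our lower bounds on $Q$ persist up to an additive $3Bun^2$.

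## 4 The Best Certifiable Bound

Throughout, $n\to\infty$, the size $N$ may depend on $n$, and
$$L=\ln\frac{n}{N\delta}.$$
In Theorems 1 and 2, $\delta$ may also depend on $n$. The proofs are in the Appendix.

### 4.1 Intermediate Resolution

**Theorem 1.** *If $L\ll N\ll n$, then*
$$Q(n,N,\delta)=(1+o(1))\,\sigma n\sqrt{L/N}.$$

For the lower bound, we view a scheme as a random walk that is rounded upwards to a new grid at each step. To finish below $vn$, the walk must fall through many parallel lines of slope $3v/2$.

Where the grid is coarse, rounding alone keeps the walk above a line. Where it is fine, a small change of measure does so, at a cost in relative entropy. Since there are only $N$ grid points per step, the average cost of a line is at most about $Nv^2/\sigma^2$. Each of about $n/N$ lines gives the walk a fresh chance to stay high, so this cost must be at least about $L$.

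### 4.2 Low Resolution

**Theorem 2.** *If $N\ll L$, then $Q(n,N,\delta)=(1-o(1))\,bn$.*

### 4.3 High Resolution

**Theorem 3.** *If $\delta$ is fixed and $N\gg n$, then*
$$Q(n,N,\delta)-q_\delta(S_n)=\Big(\frac{\pi\sqrt{2\pi}}8+o(1)\Big)\frac{\sigma n^{3/2}}N.$$

The constant does not depend on $\delta$. The optimal grids concentrate around the paths that end at the quantile being certified.

**Corollary 1.** *For fixed $\delta$, $Q(n,N,\delta)=O(\sqrt n)$ if and only if $N=\Omega(n)$.*

## 5 Algorithm

Algorithm 1 is sound for every $v>0$ and $N\ge2$. In the regime of Theorem 1, take $v=\kappa\sigma\sqrt{L/N}$ with any fixed $\kappa>1$. For large $n$, the algorithm then certifies the bound $(n+N)v$.

**Algorithm 1** (sliding window).

1. Let $d$ be the law of the integer $\lceil X/v\rceil-1$. Let $p$ be the unit mass at index $0$, and set $\mathit{lost}=0$.
2. For $t=1,\dots,n$:
   - Replace $p$ by the convolution $p*d$.
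   - Move the mass at negative indices to index $0$.
   - Move the mass at indices $\ge N-1$ to $\mathit{lost}$.
   - Output $([-tB,\min(tb,(t+j)v)],\,p_j)$ for $0\le j\le N-2$, together with $([-tB,tb],\,\mathit{lost})$.

The classical discretization [2] instead gives all focal elements the same weight. That choice cannot come close to the optimum.

**Proposition 1.** *If each $Y_t$ in an $N$-scheme is uniform on a list of $N$ values, with repetitions allowed, then $q_\delta(Y_n)\ge bn-2B\delta N$.*

## 6 Consequences for Roundoff Error Analysis

### 6.1 Conditional Roundoff Error

For partial sums $s_t=x_1+\dots+x_t$, the first-order error form of the summation is $u\sum_{t\ge2}s_t\epsilon_t$, with $|\epsilon_t|\le1$. The method of [1] selects focal elements of total weight at least $1-\delta$ at each node and maximizes the error form over them. We consider the version that imposes the interval hull of the selected elements. The two versions agree whenever those elements form an interval.

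**Corollary 2.** *Let $f$ be symmetric, $\delta$ fixed and $\ln n\ll N\ll n$. For every sound step-by-step evaluation with $N$ focal elements, and every such choice of interval ranges, the maximum of the first-order error form is at least*
$$\big(\tfrac12-o(1)\big)\,u\sigma n^2\sqrt{\ln(n/N)/N}.$$

The worst-case maximum is asymptotic to $ubn^2/2$. By Markov's inequality, the form is $O(un^{3/2})$ with probability $1-\delta$. The input distribution thus justifies saving about $\frac12\log_2n$ bits of precision, while this analysis can certify a saving of at most $\frac12\log_2N+O(1)$ bits.

### 6.2 Other Evaluation Orders

An *$N$-scheme on a binary tree* assigns to each node a variable with at most $N$ values. At a leaf, it dominates the input. At an internal node, it dominates the independent sum of the children's variables.

**Proposition 2.** *Fix $\delta$. There are $c,C>0$ such that the following hold for large $n$.*

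*(a) Every $N$-scheme on every tree with $n$ leaves has $q_\delta(Y_{\rm root})\ge c(\sqrt n+n/N)$.*

*(b) If $n$ is a power of two and $N\ge C\sqrt n$, the complete binary tree has an $N$-scheme with $q_\delta(Y_{\rm root})\le C\sqrt n$.*

## 7 Related Work

Arithmetic on outward-discretized distributions goes back at least to Williamson and Downs [2]; see [3] for its relation to DS-structures. It underlies probabilistic affine arithmetic [4], PrAn [5] and PAF [1]. Tao et al. [6] identify the number of intervals as an obstacle to scaling PAF. Like the earlier work [7], they turn to concentration inequalities. Such methods use information beyond (1), and our results quantify why this is needed for long sums.

The closest upper bounds come from scheduling and approximate counting. Cohen, Shimony and Weiss [8] trim the distribution after each convolution and obtain a one-sided CDF error of $O(n/N)$. They show that this is tight for their trimming operator on specially constructed inputs. Meka and Zuckerman [9], and Gopalan, Klivans and Meka [10], sparsify monotone branching programs in a similar way. These guarantees require $N$ to be at least of order $n$. Theorem 1 covers smaller $N$, and its lower bound holds for every trimming rule and every density allowed in §3.1.

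A one-pass algorithm with $N$ states that never underestimates the sum also gives an $N$-scheme: label each state by the supremum of the partial sums that reach it. Memory lower bounds for sums of random bits are known from the coin problem [11]. Our setting behaves differently, since for $\pm1$ inputs rounding to the integers is free, and $O(\sqrt n)$ values certify a bound of order $\sqrt n$.

The closest lower-bound technique we know is that of Wu, Wang and Deng [12, Lemma C.2]. For monotone read-once programs on Boolean inputs, they use an area argument and disjoint certificates to obtain a doubly exponential bound on the acceptance probability. The estimate in our Lemma 2 has the same shape, and Theorem 2 can be viewed as a real-valued counterpart. The $N^{-1/2}$ law and its constant require the additional Lemma 3.

We also use several classical tools. Algorithm 1 runs Lindley's recursion [13], and Lemma 3 uses the zero-bias density [14]. The square-root placement of points in Theorem 3 is the usual rule of high-resolution quantization [15].

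## 8 Conclusions and Future Work

For left-to-right sums of i.i.d. bounded inputs with a density of bounded variation, we have determined how much better discretization can improve DS-based range analysis. When $N\gg\ln n$ it can beat the worst case by an unbounded factor, but reaching the true order requires $N=\Omega(n)$.

The optimality results are asymptotic and give no numerical verdict on the short benchmarks of [1]. We have not found the leading constants at the transitions $N\asymp\ln n$ and $N\asymp n$. The corresponding question for nonlinear recurrences also remains open.

## A Proofs

### A.1 Common Tools

A *grid* is a locally finite set $G_t\subset\mathbb R$. Its *cells* are the intervals $(x,x']$ between consecutive points. It has *mesh at most $H$* if its cells cover $\mathbb R$ and have length at most $H$. We write:

- $R_t(y)$ for the smallest grid point $\ge y$, or $+\infty$ if there is none;
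- $h_t(y)$ for the length of the cell containing $y$;
- $r_t(y)$ for the distance from $y$ to the largest grid point $\le y$.

A sequence of grids defines the *rounded walk*
$$U_{t+1}=R_t(U_t)+X_{t+1}.\tag{2}$$
This walk is nondecreasing in $U_0$, and adding grid points can only lower it.

Given an $N$-scheme, let $G_t$ be the set of values of $Y_t$ and let $U_0=0$. Since $R_t$ is nondecreasing and fixes $G_t$, induction with (1) gives $Y_t\succeq R_t(U_t)\ge U_t$. It therefore suffices to prove lower bounds for (2), with any refinement of these grids.

For a horizon $k$, put $T_t=X_{t+1}+\dots+X_k$. Since $U_{t+1}+T_{t+1}=R_t(U_t)+T_t$, telescoping gives
$$\mathbb P[U_k>y]-\mathbb P[U_0+T_0>y]=\sum_{t<k}\mathbb P[U_t\le y-T_t<R_t(U_t)].\tag{3}$$
Here $T_t$ is independent of $U_t$. Also, $U_t\le x<R_t(U_t)$ holds exactly when $U_t\in(x-r_t(x),x]$.

Let $g$ be a density of bounded variation, taken right-continuous. If $Z\le Y\le Z+d$, Fubini's theorem gives
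$$|\mathbb E g(y-Y)-\mathbb E g(y-Z)|\le\int\mathbb P[y-x-d\le Z\le y-x]\,|dg|(x).\tag{4}$$
If the mesh is at most $H$, then $r_t-h_t/2$ has integral zero on each cell, and so has a primitive bounded by $H^2$. Integration by parts gives
$$\Big|\int(r_t-h_t/2)\,g\Big|\le H^2\,\mathrm{TV}(g).\tag{5}$$

Let $f_t$ denote the density of $S_t$.

**Lemma 1.** $\|f_t\|_\infty\le\mathrm{TV}(f_t)\le C_f/\sqrt t$ *for a constant $C_f$.*

*Proof.* Let $\chi$ be the characteristic function of $X$. We have $|\chi(\omega)|^2=1-\sigma^2\omega^2+o(\omega^2)$ near $0$, $|\chi|<1$ away from $0$, and $|\chi(\omega)|\le\mathrm{TV}(f)/|\omega|$. Hence $|\chi(\omega)|^2\le(1+c\omega^2)^{-1}$ for some $c>0$. Also $|\chi'(\omega)|\le\sigma^2|\omega|$.

For $t\ge5$, Plancherel's theorem now gives $\int(f_t')^2=O(t^{-3/2})$ and $\int x^2(f_t')^2=O(t^{-1/2})$. By Cauchy–Schwarz,
$$\|f_t'\|_1^2\le\frac\pi{\sqrt t}\int(t+x^2)(f_t')^2=O(1/t).$$
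For $t<5$, use $\mathrm{TV}(f_t)\le\mathrm{TV}(f)$. ∎

### A.2 Proofs for §4.1 and §4.2

The first lemma counts the levels through which a chain must fall.

**Lemma 2.** *Let $W_0=0,W_1,\dots,W_K$ be a Markov chain, not necessarily homogeneous. Let $w>0$ and $c_0\ge0$, let $c\ge0$ be an integrable function, and let $J\ge1$ be an integer. Assume:*

*(i) For all $k$ and $z$, from any state $W_k\ge z+w$, the chain stays $\ge z-w$ until time $K$ with probability at least $e^{-c_0-c(z)}$.*

*(ii) With probability at least $1-2\delta$, no step decreases the chain by more than $w$, and $W_K\le-3w(J+2)$.*

*Then*
$$c_0+\frac1{3wJ}\int c(z)\,dz\ \ge\ \ln\frac J{4\delta}.$$

*Proof.* Call the left side $\bar c$. Put $z_j=-\zeta-3wj$. By averaging, we can choose $\zeta\in[0,3w)$ with $\sum_{j=1}^Jc(z_j)\le(3w)^{-1}\int c$.

Let $\tau_j$ be the first time at which the chain is below $z_j+2w$. Let $A_j$ be the event that $\tau_i\le K$ and $W_{\tau_i}\ge z_i+w$ for all $1\le i\le j$. The event in (ii) is contained in $A_{J+1}$.

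Since $z_{j+1}+2w=z_j-w$, assumption (i) and the Markov property at $\tau_j$ give
$$\mathbb P[A_{j+1}]\le(1-e^{-c_0-c(z_j)})\,\mathbb P[A_j].$$
By Jensen's inequality,
$$1-2\delta\le\exp\Big(-\sum_{j=1}^Je^{-c_0-c(z_j)}\Big)\le\exp(-Je^{-\bar c}).$$
Finally, $-\ln(1-2\delta)\le4\delta$. ∎

The next lemma bounds the cost of making the rounded walk advance at speed $s$. For $0<\eta\le1/3$ and $s>0$, put
$$a=(1+3\eta)s,\qquad\gamma=\frac{\eta s}{\sigma^2},\qquad\nu_z(y)=\frac\gamma2e^{-\gamma|y-z|},\qquad\theta_t=\max(a-h_t/2,\,0).$$
Thus $\theta_t$ is the part of the drift $a$ that rounding does not supply.

**Lemma 3.** *There are an integer $\ell$ and $s_0>0$, depending only on $f$ and $\eta$, with the following property. Let $s\le s_0$, and let $G_0,\dots,G_{\ell-1}$ have mesh at most $4a$. Start (2) at a variable $V$ with density $\nu_z$, independent of the inputs. Put $Z_t=V+S_t$ and*
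$$\Lambda=1+\sigma^{-2}\sum_{t<\ell}\theta_t(Z_t)X_{t+1}.$$
*Then $\Lambda>0$, $\mathbb E[\Lambda\mid V]=1$, and*
$$\mathbb E[\Lambda\mathbf 1_{U_\ell>y}]\ge\mathbb P[V+\ell s>y]\quad\text{for all }y,\tag{6}$$
$$\mathbb E[\Lambda\ln\Lambda]\le\frac{1+\eta}{2\sigma^2}\sum_{t<\ell}\int\theta_t^2\,\nu_z.\tag{7}$$

*Proof.* The function $f^\circ(x)=\sigma^{-2}\mathbb E[X\mathbf 1_{X>x}]$ is a probability density on $[-B,B]$. Put $\varepsilon_k=\|(f^\circ-f)*f_k\|_1$, where $f_0$ is the unit mass at $0$. By Lemma 1, $\varepsilon_k\le2BC_f/\sqrt k$ for $k\ge1$. Fix $\ell$ with $\sum_{k<\ell}\varepsilon_k\le\eta\ell/2$.

Write $\nu=\nu_z$. Below, implied constants depend only on $f$ and $\eta$, and $T_t$ refers to the horizon $\ell$.

*Densities.* We have $\nu(y')=(1+O(s))\nu(y)$ whenever $|y-y'|=O(1)$. So each $Z_t$ has density $(1+O(s))\nu$. Moreover,
$$Z_t\le U_t\le R_t(U_t)\le Z_t+4a\ell\qquad(t<\ell).$$
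The densities of $U_{t+1}$ and $Z_{t+1}$ at $y$ are $\mathbb Ef(y-R_t(U_t))$ and $\mathbb Ef(y-Z_t)$. By (4), they differ by $O(s)\nu(y)$. So each $U_t$ also has density $(1+O(s))\nu$.

*Effect of the inputs.* Since $\mathbb ES_\ell=0$ and $|\nu'|=\gamma\nu$ almost everywhere, Taylor's formula gives, for small $s$,
$$\mathbb P[Z_\ell>y]-\mathbb P[V>y]\ge-\ell\sigma^2\gamma\,\nu(y)=-\eta\ell s\,\nu(y).\tag{8}$$

*Effect of rounding.* The $t$-th term of (3) equals $(1+O(s))\,\nu(y)\,\mathbb E\,r_t(y-T_t)$. Applying (5) to the density of $y-T_t$ gives
$$\mathbb P[U_\ell>y]-\mathbb P[Z_\ell>y]=\nu(y)\Big(\sum_{t<\ell}\tfrac12\mathbb E\,h_t(y-T_t)+O(s^2)\Big).\tag{9}$$

*Effect of $\Lambda$.* We have $\Lambda-1=O(s)$, so $\Lambda>0$ for small $s$. Also $\mathbb P[Z_\ell\le y<U_\ell]=O(s)\nu(y)$. Replacing $U_\ell$ by $Z_\ell$ in $\mathbb E[(\Lambda-1)\mathbf 1_{U_\ell>y}]$ therefore changes it by $O(s^2)\nu(y)$. Integrating out $X_{t+1}$,
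$$\begin{aligned}\sigma^{-2}\mathbb E[\theta_t(Z_t)X_{t+1}\mathbf 1_{Z_\ell>y}]&=\mathbb E[\theta_t(Z_t)f^\circ(y-Z_t-T_{t+1})]\\&=(1+O(s))\,\nu(y)\,(\theta_t*f^\circ*f_{\ell-t-1})(y).\end{aligned}$$
Replacing $f^\circ$ by $f$ changes the convolution by at most $a\varepsilon_{\ell-t-1}$, and turns it into $\mathbb E\,\theta_t(y-T_t)$. Since $a\le2s$, we obtain
$$\mathbb E[(\Lambda-1)\mathbf 1_{U_\ell>y}]\ge\nu(y)\Big(\sum_{t<\ell}\mathbb E\,\theta_t(y-T_t)-\eta\ell s-O(s^2)\Big).\tag{10}$$

*Conclusion.* Add (8), (9) and (10), and use $\theta_t+h_t/2\ge a$:
$$\mathbb E[\Lambda\mathbf 1_{U_\ell>y}]\ge\mathbb P[V>y]+\nu(y)\big((1+\eta)\ell s-O(s^2)\big).$$
The right side of (6) equals $\mathbb P[V>y]+\nu(y)(\ell s+O(s^2))$. This proves (6) for small $s$.

The summands of $\Lambda-1$ are martingale differences. Hence $\mathbb E[\Lambda\mid V]=1$ and
$$\mathbb E(\Lambda-1)^2=\sigma^{-2}\sum_{t<\ell}\mathbb E\,\theta_t(Z_t)^2=\frac{1+O(s)}{\sigma^2}\sum_{t<\ell}\int\theta_t^2\,\nu.$$
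Since $\Lambda\ln\Lambda=(\Lambda-1)+(\frac12+O(s))(\Lambda-1)^2$, (7) follows. ∎

**Proof of Theorem 1, lower bound.** Fix $0<\kappa<1$, and choose $0<\eta\le1/3$ with
$$\kappa':=\kappa^2\,\frac{(1+\eta)(1+3\eta)^3}{1-\eta}<1.$$
Put $v=\kappa\sigma\sqrt{L/N}$ and $s=3v/2$. The hypotheses give $s\to0$ and $L\to\infty$. Suppose that, for arbitrarily large $n$, some scheme has $q_\delta(Y_n)\le vn$.

*Step 1: refining the grids.* Split each cell longer than $4a$ into pieces with lengths in $[2a,4a]$. Tile the two unbounded ends with cells of length $2a$. The resulting walk, started at $0$, satisfies $\mathbb P[U_n\le vn]\ge1-\delta$.

The function $\theta_t$ vanishes on cells of length at least $2a$, and there are at most $N$ other cells. Hence
$$\int\theta_t^2\le N\max_{0\le h\le2a}h(a-h/2)^2=\frac{8Na^3}{27}.\tag{11}$$

*Step 2: blocks.* Let $m=C_0\ell N$ and $w=2sm$. Choose the integer constant $C_0$ so large that
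$$\gamma w\ge2L\qquad\text{and}\qquad\frac{s^2m}{2B^2}\ge2L.$$
This is possible because $s^2N$ is a fixed multiple of $L$. Put $K=\lfloor n/m\rfloor$ and $W_k=U_{km}-skm$.

Divide the inputs into consecutive blocks of length $m$, the last one possibly shorter. By Hoeffding's inequality, a given block has sum below $-sm$ with probability at most $e^{-2L}$. There are at most $2n/N=2\delta e^L$ blocks. So, with probability at least $1-2\delta$, no block does this and $U_n\le vn$.

On that event, each step decreases $W$ by at most $w$, and $W_K\le-(s-v)n+w$. Thus assumption (ii) of Lemma 2 holds with
$$J=\Big\lfloor\frac{(s-v)n}{3w}\Big\rfloor-3\sim\frac n{18m}.$$

*Step 3: following a line.* Fix $z$ and $k$. Put $t_0=km$, and condition on a state $W_k\ge z+w$. We construct variables $V_t$ for $t=t_0,t_0+\ell,\dots,Km$, and a measure $\tilde{\mathbb P}$ under which $V_t$ has density $\nu_{z+st}$.

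Draw $V_{t_0}$ from $\nu_{z+st_0}$, independently of the inputs. Given $V_t$, run (2) from $V_t$ for $\ell$ steps, using the grids and inputs of those steps, and call the result $V'$. Under $\tilde{\mathbb P}$, weight these $\ell$ inputs by the conditional density $\Lambda$ of Lemma 3.

The law of $V'$ under $\tilde{\mathbb P}$ has no atoms, and by (6) it dominates $\nu_{z+s(t+\ell)}$. The nondecreasing map $\Phi$ that transports it to $\nu_{z+s(t+\ell)}$ therefore satisfies $\Phi(x)\le x$. Set $V_{t+\ell}=\Phi(V')$.

The maps $\Phi$ are deterministic, so the $V_t$ are also defined under the original measure $\mathbb P$. The density $d\tilde{\mathbb P}/d\mathbb P$ is the product of the factors $\Lambda$. By (7), the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most
$$D(z):=\frac{1+\eta}{2\sigma^2}\sum_{t<n}\int\theta_t^2\,\nu_{z+s\ell\lfloor t/\ell\rfloor}.$$

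Let $A$ be the event that $|V_{jm}-z-sjm|\le w$ for all $k\le j\le K$. For large $n$,
$$\tilde{\mathbb P}[A^c]\le(K+1)e^{-\gamma w}\le\eta.$$
The data-processing inequality for the partition $\{A,A^c\}$ gives $\tilde{\mathbb P}[A]\ln(1/\mathbb P[A])\le D(z)+\ln2$.

On $A$ we have $U_{t_0}\ge V_{t_0}$. Monotonicity of (2) and $\Phi(x)\le x$ then give $U_t\ge V_t$ whenever $V_t$ is defined. In particular, $W_j\ge z-w$ for all $j\ge k$. So assumption (i) of Lemma 2 holds with
$$c_0=\frac{\ln2}{1-\eta},\qquad c(z)=\frac{D(z)}{1-\eta}.$$

*Step 4: averaging over lines.* We have $\int\nu_z(y)\,dz=1$ and $3wJ\sim sn/3$. By (11),
$$\frac1{3wJ}\int c\le(1+o(1))\,\frac{1+\eta}{1-\eta}\cdot\frac{4Na^3}{9\sigma^2s}=(\kappa'+o(1))L.$$
On the other hand, $\ln(J/4\delta)=L-O(1)$. This contradicts Lemma 2. ∎

**Proof of Theorem 1, upper bound.** Fix $\kappa>1$, and put $v=\kappa\sigma\sqrt{L/N}$ and $\lambda=v/(\kappa\sigma^2)$. Define
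$$\xi_t=v\lceil X_t/v\rceil-v,\qquad W_0=0,\qquad W_t=\max(0,W_{t-1}+\xi_t).$$
Let $\tau$ be the first time at which $W_t\ge(N-1)v$. Algorithm 1 computes the law of the variable $Y_t$ that equals $\min(tb,tv+W_t)$ for $t<\tau$, and $tb$ otherwise. It takes at most $N$ values, and $Y_t\ge Y_{t-1}+X_t$ almost surely.

By (5), $\mathbb E\xi_t=-v/2+O(v^2)$. Also $\mathbb E\xi_t^2=\sigma^2+O(v)$. So, for small $v$,
$$\mathbb Ee^{\lambda\xi_t}=1-\tfrac12\lambda v(1-1/\kappa)+O(v^3)\le1.$$
The function $\psi(x)=e^{\lambda x}-1-\lambda x$ is nonnegative, vanishes at $0$, and increases on $[0,\infty)$. Therefore
$$\mathbb E[\psi(W_t)\mid W_{t-1}]\le\psi(W_{t-1})-\lambda\mathbb E\xi_t\le\psi(W_{t-1})+\lambda v.$$
Stopping at $\min(\tau,n)$ and using $\lambda v=\kappa L/N$, we get
$$\mathbb P[\tau\le n]\le\frac{n\lambda v}{\psi((N-1)v)}=(1+o(1))\,\delta\kappa L\,e^{-(\kappa-1)L}\le\delta$$
for large $n$. Hence $q_\delta(Y_n)\le(n+N)v$. Now let $\kappa\downarrow1$. ∎

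**Proof of Theorem 2.** The scheme $Y_t=tb$ gives $Q\le bn$. Fix $0<v<s<b$, and suppose that some scheme has $q_\delta(Y_n)\le vn$. Using its own grids, put $W_t=R_t(U_t)-st$ and $w=2B$. Assumption (ii) of Lemma 2 holds with $K=n$ and $J=\lfloor(s-v)n/(3w)\rfloor-2$.

Suppose $W_{t-1}\ge z$. If $G_t$ misses the interval $[z+st-w,\,z+st)$, then $W_t\ge z$ whatever the input. Otherwise, $X_t\ge s$ ensures $W_t\ge z$. So assumption (i) holds with $c_0=0$ and
$$c(z)=\ln\frac1{\mathbb P[X\ge s]}\cdot\#\{1\le t\le n:G_t\cap[z+st-w,\,z+st)\ne\emptyset\}.$$
Since $\int c=O(nN)$, Lemma 2 gives $L\le\ln(n/\delta)=O(N)$. This is false for large $n$. ∎

### A.3 Proofs for §4.3

We use the set
$$\Gamma(m,M)=\Big\{\pm\frac{i\sqrt m}{M-i}:0\le i<M\Big\}.$$
It has $2M-1$ points and spans $|x|\le\sqrt m(M-1)$. Its gaps have lengths $\sqrt mM/((M-i)(M-i-1))$. So a gap containing $x$ has length at most
$$\frac{2\sqrt m}M\Big(1+\frac{|x|}{\sqrt m}\Big)^2.\tag{12}$$

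**Proof of Theorem 3.** Let $\varphi_t$ be the centered normal density with variance $t\sigma^2$. Since $f$ is bounded, the local limit theorem [16] gives $\|f_t-\varphi_t\|_\infty=o(t^{-1/2})$. Put
$$\Delta=\frac{\pi\sqrt{2\pi}}8\,\frac{\sigma n^{3/2}}N,\qquad q=q_\delta(S_n)+\kappa\Delta,\qquad H=N^{-1/2},$$
where $\kappa>0$ is fixed. Then $q=O(\sqrt n)$, $\Delta=o(\sqrt n)$ and $H=o(n^{-1/2})$. Moreover,
$$\mathbb P[S_n>q]=\delta-(\kappa+o(1))\,\Delta\varphi_n(q),\qquad\Delta\varphi_n(q)\asymp n/N.\tag{13}$$

*Step 1: the density of the walk.* Consider (2) with $U_0=0\in G_0$ and grids of mesh at most $H$. Let $p_t$ be the density of $U_t$. Telescoping as in (3),
$$p_t(y)-f_t(y)=\sum_{j=1}^{t-1}\mathbb E\big[f_{t-j}(y-R_j(U_j))-f_{t-j}(y-U_j)\big].$$
By (4) and Lemma 1, the $j$-th term has magnitude at most $H\|p_j\|_\infty C_f/\sqrt{t-j}$. We have $\sum_{j=1}^{t-1}(j(t-j))^{-1/2}\le\pi$. So, for large $n$, induction on $t\le n$ gives $\|p_t\|_\infty\le2C_f/\sqrt t$ and
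$$\|p_t-f_t\|_\infty\le2\pi C_f^2H=o(n^{-1/2}).$$

*Step 2: the loss at one step.* Let $F_t$ be the $t$-th term of (3), with $k=n$ and $y=q$. Then $F_0=0$ and
$$\mathbb P[U_n>q]=\mathbb P[S_n>q]+\sum_{t=1}^{n-1}F_t.$$
Fix a small $\varepsilon>0$ and a large $K$. Let $I=[-K\sqrt n,K\sqrt n]$, and assume that its endpoints are grid points. Let $F_t^I$ be the part of $F_t$ coming from $q-T_t\in I$.

We have $\varphi_t(x)\varphi_{n-t}(q-x)=\varphi_n(q)\beta_t(x)$, where $\beta_t$ is the normal density with mean $qt/n$ and variance $\sigma^2t(n-t)/n$. Uniformly for $\varepsilon n\le t\le(1-\varepsilon)n$, Step 1 and the local limit theorem give
$$F_t^I=\int_If_{n-t}(q-x)\int_{x-r_t(x)}^xp_t(y)\,dy\,dx=(1+o(1))\,\frac{\varphi_n(q)}2\int_I\beta_th_t.\tag{14}$$
Here we used that the Gaussian factors vary by a factor $1+o(1)$ on each cell in $I$. A direct computation gives
$$\frac1{2N}\sum_{t=1}^{n-1}\Big(\int_{\mathbb R}\sqrt{\beta_t}\Big)^2=\frac{\sqrt{2\pi}\,\sigma}N\sum_{t=1}^{n-1}\sqrt{\frac{t(n-t)}n}\sim\Delta.\tag{15}$$

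*Step 3: lower bound.* Let $\kappa<1$, and take any $N$-scheme. Refine its grids by adding $H\mathbb Z$ and the endpoints of $I$. The number of cells in $I$ is
$$\int_I\frac1{h_t}\le N+2K\sqrt{nN}+2=(1+o(1))N.$$
By Cauchy–Schwarz, $\int_I\beta_th_t\ge(1-o(1))\big(\int_I\sqrt{\beta_t}\big)^2/N$.

Take $\varepsilon$ small enough and $K$ large enough. Then (14) and (15) give $\sum_tF_t\ge\frac{1+\kappa}2\Delta\varphi_n(q)$ for large $n$. By (13), $\mathbb P[U_n>q]>\delta$. Hence $Q\ge q$.

*Step 4: upper bound.* Let $\kappa>1$. Choose $0<\rho<1/3$ with $(1-3\rho)^{-1}+\rho<\kappa$. Put $M=\lceil\rho N\rceil$ and $N'=\lfloor(1-3\rho)N\rfloor$. Let $G_0=\{0\}$, and for $0<t<n$ let $G_t$ consist of:

- the set $\Gamma(n,M)$ and the endpoints of $I$;
- the points that divide the measure $\sqrt{\beta_t(x)}\,dx$ into $N'$ equal parts;
- the point $B+\max G_{t-1}$.

Let $G_n=\{q,\,B+\max G_{n-1}\}$. For large $n$, the variables $Y_t=R_t(U_t)$ form an $N$-scheme, and $Y_n>q$ exactly when $U_n>q$.

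To apply Steps 1 and 2, we need a small mesh. Put $A_n=\sqrt n\,(N/n)^{1/8}$. By (12), for $0<t<n$ the cells meeting $[-A_n,A_n]$ have length $o(H)$. Add the points of $H\mathbb Z$ outside this interval, and replace $G_0$ by $H\mathbb Z$. The mesh is now at most $H$.

The modified walk satisfies $0\le U_t-S_t\le nH=o(\sqrt n)$. It agrees with the original walk unless $\max_t|S_t|>A_n/2$. By Hoeffding's maximal inequality, this event has probability at most $2\exp(-(N/n)^{1/4}/(8B^2))=o(n/N)$. By (13), we may therefore work with the modified walk.

For any event $E$ determined by $U_t$, Lemma 1 and (12) give
$$\mathbb P[E,\ U_t\le q-T_t<R_t(U_t)]\le\frac{2C_f\sqrt n}{M\sqrt{n-t}}\;\mathbb E\Big[\Big(2+\frac{|S_t|}{\sqrt n}\Big)^2\mathbf 1_E\Big].$$
Taking $E$ to be the whole space, the times outside $[\varepsilon n,(1-\varepsilon)n]$ contribute $O(\sqrt\varepsilon\,n/M)$ to $\sum_tF_t$.

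The event counted by $F_t-F_t^I$ forces $|U_t|\ge K\sqrt n$. The fourth moments of $S_t/\sqrt n$ are bounded, so $\sum_t(F_t-F_t^I)=O(K^{-2}n/M)$. Choose $\varepsilon$ and $K$ so that these two contributions total at most $\rho\Delta\varphi_n(q)$.

For the remaining times and for $x$ in the interior of $I$, the equal-part points give
$$h_t(x)\le(1+o(1))\,\frac{\int\sqrt{\beta_t}}{N'\sqrt{\beta_t(x)}}.$$
By (14) and (15),
$$\sum_tF_t\le\big((1-3\rho)^{-1}+\rho+o(1)\big)\,\Delta\varphi_n(q).$$
Together with (13), this gives $\mathbb P[Y_n>q]\le\delta$ for large $n$. Hence $Q\le q$. ∎

**Proof of Corollary 1.** The quantity $Q$ is nonincreasing in $N$. If $N/n\to0$ along a subsequence, Theorem 1 applied to $\max(N,\lceil\sqrt n\rceil)$ gives $Q/\sqrt n\to\infty$ along it.

Conversely, since Theorem 1 holds along every admissible sequence, there is $c_1>0$ such that $Q\le2\sigma n\sqrt{L/N}$ whenever $N/n\le c_1$ and $L/N\le c_1$. If $N\ge cn$, apply this with $\lfloor\min(c,c_1)n\rfloor$ in place of $N$. ∎

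### A.4 Proofs for §5 and §6

**Proof of Proposition 1.** List the values of $Y_t$ as $y_{t,1}\ge\dots\ge y_{t,N}$. We show by induction on $t$ that $y_{t,i}\ge tb-2B(i-1)$. This holds for $t=0$.

Let $x<(t+1)b-2B(i-1)$. Then $y_{t,j}+X>x$ almost surely for $j<i$, and with positive probability for $j=i$. By (1), $\mathbb P[Y_{t+1}>x]>(i-1)/N$, so $y_{t+1,i}>x$. This completes the induction. Finally, $q_\delta(Y_n)=y_{n,\lfloor\delta N\rfloor+1}$. ∎

**Proof of Corollary 2.** The interval imposed on $s_t$ has upper end at least $q_\delta(Y_t)\ge Q(t,N,\delta)$. Its lower end is at most $0$, since otherwise soundness would give $\mathbb P[S_t>0]\ge1-\delta$, contradicting symmetry. Likewise, each input interval contains $[0,q_\delta(X)]$, and $q_\delta(X)>0$.

Fix $0<\varepsilon<1$, and put $v=\sigma\sqrt{L/N}$, so that $v\to0$. For large $n$, Theorem 1 gives $Q(t,N,\delta)\ge(1-\varepsilon)vt$ for all $\varepsilon n\le t\le n$. So the point with $x_t=0$ for $t\le\varepsilon n$, and $x_t=(1-\varepsilon)v$ afterwards, satisfies every range constraint. At this point, $\sum_{t\ge2}|s_t|\ge(1-\varepsilon)^3vn^2/2$. Now let $\varepsilon\downarrow0$. ∎

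**Proof of Proposition 2.** (a) Let $R_i$ round upwards to the values used at leaf $i$. Then $Y_{\rm root}\succeq\sum_iR_i(X_i)$. Put $c_1=1/(2\|f\|_\infty)$. The event $R_i(X_i)-X_i<c_1/N$ confines $X_i$ to a set of length at most $c_1$, so it has probability at most $1/2$.

By independence, with probability $1-o(1)$, at least $n/4$ leaves have an increment of at least $c_1/N$. By the central limit theorem, $\mathbb P[S_n\ge c_2\sqrt n]\ge1/3$ for some $c_2>0$ and all large $n$. Both events occur together with probability greater than $1/4\ge\delta$, which proves (a).

(b) Put $M=\lfloor N/2\rfloor$, and take $C$ so large that $M\ge2B\sqrt n+1$. At a node with $m$ leaves, let $A$ be the input if $m=1$, and the sum of the children's variables otherwise. Obtain $Y$ by rounding $A$ upwards to $\mathbb EA+\Gamma(m,M)$ and clipping at $mb$. Inductively $-mB\le A\le mb$, so the grid spans all values of $A$, and $Y\ge A$.

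Let $\alpha=\sqrt{\operatorname{Var}(A)/m}$. By (12) and $|A-\mathbb EA|\le2mB$,
$$\mathbb E[Y-A]\le\frac{2\sqrt m}M(1+\alpha)^2,\qquad\|Y-A\|_2\le\frac{2\sqrt m}M(1+2B\sqrt m)(1+\alpha).$$
From one level to the next, $1+\alpha$ thus grows by a factor of at most $1+2(1+2B\sqrt m)/M$. The product of these factors over $m=1,2,4,\dots,n$ is bounded, so $\operatorname{Var}(Y_{\rm root})=O(n)$.

The sum of $\sqrt m$ over all nodes is $O(n)$, so $\mathbb EY_{\rm root}=O(n/M)=O(\sqrt n)$. Chebyshev's inequality completes the proof. ∎
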